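# What a Large Model Learns from a Small Model's Dataweights

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataweights are expensive to learn, so one often optimizes them on a small proxy model and reuses them to train a larger one. Many weightings train the same proxy, however, and they need not train the same large model. We determine which weightings metagradient descent can reach. For a proxy trained to convergence, the metagradient flow is parallel transport along the surface of per-example losses, and under two explicit conditions it conserves only the norm of the weights. For linear Bradley–Terry reward models, a proxy with two parameters can therefore reach its target optimum while steering the large model to essentially any prescribed parameter. It suffices to choose the sequence in which the examples of a fixed target set are presented. We then classify the per-example step sizes that remove this path dependence. There are exactly two families, and one of them has closed-form weights with a transfer guarantee.

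## 1 Introduction

Reweighting the examples in a heterogeneous dataset is a general way to specialize a model. Driss et al. [DFA+26] learn such *dataweights* for reward models by metagradient descent (MGD) [EIC+25], which differentiates a target objective through training. Their method accepts any differentiable target objective. It also relies on transfer: weights learned with a 0.5B-parameter proxy are frozen and used to train models with up to 7B parameters.

The target objective, however, sees the weights only through the proxy. With $n$ examples and $d$ proxy parameters, this leaves $n-d$ directions in weight space undetermined, and a larger model can be sensitive to them. One might hope that MGD leaves these directions alone, since every step it takes is orthogonal to them. This leads to our question:

> *Does the proxy that metagradient descent produces determine what a larger model learns from its dataweights?*

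**Contributions.** We answer this question for proxies that are trained to convergence and have fewer parameters than examples. There are four main findings.

1. **The reachable weights.** In continuous time, MGD is parallel transport in the normal bundle of the proxy's loss surface. For any analytic model satisfying two explicit conditions, the norm of the weights is its only invariant.
2. **Arbitrary transfer.** Both conditions hold for linear reward models with $d\ge2$ on almost every dataset. An optimal proxy is then compatible with essentially any large model, including one that reverses every preference.
3. **The path-independent rules.** Exactly two families of per-example step sizes make the weights a function of the proxy. One contains a version of the softplus head of [DFA+26].
4. **A transfer guarantee.** Under the other family, a well-specified large model gains at least as much as the proxy, up to explicit calibration and covariate-shift terms.

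We build on the study of implicit bias in bilevel optimization [VLP+22] and on Lie-bracket methods for gradient flows [LWL+22, MGP23]. Section 4 compares our results with this literature.

## 2 Tracking dataweights through the proxy

We first describe the problem for a general proxy. The main text gives informal statements and intuition, and Appendix A gives the formal results and proofs.

### 2.1 Problem statement

Collect the per-example training losses in a vector $\boldsymbol\ell(\theta)\in\mathbb R^n$, with Jacobian $B(\theta)\in\mathbb R^{n\times d}$. Given weights $w>0$, training returns a nondegenerate local minimizer $\theta(w)$ of $\langle w,\boldsymbol\ell(\theta)\rangle$. For a target objective $L'$, MGD starts at $w=\mathbf 1$ and repeats

$$w\leftarrow\big[w-\eta\,\nabla_wL'(\theta(w))\big]_+ .$$

Write $H_w=\sum_iw_i\nabla^2\ell_i$ and $J=B^\top B$. Differentiating the first-order condition $B^\top w=0$ gives the influence-function formula $D\theta(w)=-H_w^{-1}B^\top$ [KL17]. The small-step limit of MGD is therefore the *metagradient flow*

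$$\dot w=BH_w^{-1}g,\qquad \dot\theta=-H_w^{-1}JH_w^{-1}g, \tag{1}$$

where $g=\nabla L'(\theta)$. We also allow $g$ to depend on time, as it does when the target minibatch changes.

### 2.2 Metagradient descent as parallel transport

Eliminating $g$ from (1) gives

$$\dot w=-BJ^{-1}H_w\,\dot\theta . \tag{2}$$

This equation is linear in $w$ and does not mention the target. The condition $B^\top w=0$ says that $w$ is normal to the surface $\{\boldsymbol\ell(\theta)\}\subset\mathbb R^n$, and (2) is the classical parallel transport of a normal vector. Transport around a loop can rotate the vector, so the proxy can return to its starting point with different weights.

**Informal Theorem 2.1.** *Consider an analytic proxy with $2\le d\le n-2$ parameters that satisfies a nondegeneracy condition at one point. The flow (1) can move between any two positive weightings of equal norm if and only if the loss surface lies in no hyperplane and no sphere. If the two weightings train the same proxy, the proxy need only move within an arbitrarily small ball.*

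The idea is that an additional invariant would give a second normal vector whose Hessian commutes with that of $w$, in the metric $J$, along every path. Differentiating this relation forces the surface into a hyperplane or a sphere.

The choice of loss matters. For least squares, $\boldsymbol\ell$ is quadratic in $\theta$, so the weights stay in an affine space of dimension at most $d(d+3)/2$ however large $n$ is. The Bradley–Terry loss has no such ceiling.

## 3 Applying the geometry to reward models

**Setting.** A preference is represented by the feature difference $\bar x_i\in\mathbb R^D$ between the chosen and rejected responses. The large model $\beta(w)$ minimizes $\sum_iw_i\,\ell(\beta^\top\bar x_i)$, where $\ell(t)=\log(1+e^{-t})$. The proxy $\theta(w)$ does the same using only $x_i$, the first $d<D$ coordinates of $\bar x_i$.

**Steering the large model.** Suppose the $\bar x_i$ are independent draws from an everywhere positive density, such as a Gaussian.

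**Informal Theorem 3.1.** *Let $d\ge2$. Fix a target set with a unique optimal proxy $\theta^\dagger$, and any $\beta^\dagger$ that uses a feature the proxy lacks. With probability at least $1-Ce^{-cn}$, the following hold for every $\varepsilon>0$.*

*(a) MGD with a small step size and one target example per step ends with*

$$\|\theta(w)-\theta^\dagger\|<\varepsilon\qquad\text{and}\qquad\|\beta(w)-\beta^\dagger\|<\varepsilon$$

*for some sequence of the target examples, with repetition.*

*(b) If $d\ge3$, the flow on one fixed smooth objective converges to such weights. If the flow on the true target loss converges without clipping, this objective can be taken within $\varepsilon$ of the true one in both value and gradient.*

Neither restriction in the first two sentences can be dropped. When $d=1$, transport along a line depends only on the endpoints. When $\beta(w)$ uses only the proxy's features, it must equal $\theta(w)$.

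**Removing path dependence.** A natural repair gives example $i$ its own step size $m(w_i,t_i)$, depending on its weight and its margin $t_i=\theta^\top x_i$.

**Informal Theorem 3.2.** *For $d\ge2$, the proxy determines the weights on every dataset if and only if $m(w,t)=k(w)(1+e^t)$ for some function $k$, or $m(w,t)=c\,we^t$ for some constant $c$. Starting from uniform weights and proxy $\theta_0$, these rules give, respectively,*

$$w_i=h(a^\top x_i)\qquad\text{and}\qquad w_i=\frac{1+e^{\theta^\top x_i}}{1+e^{\theta_0^\top x_i}}, \tag{3}$$

*where $h$ is an increasing link determined by $k$.*

Thus neither additive updates ($m=1$) nor multiplicative updates ($m=w$) are path independent. Taking $k(w)=1-e^{-w}$ gives the softplus head of [DFA+26], with a fixed bias and the proxy's own features as the embedding.

**Guaranteeing transfer.** The second formula in (3) can be evaluated on unseen examples, and its effect on a larger model can be computed exactly.

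**Informal Theorem 3.3.** *Suppose the large model is well specified on the source and is trained on the source population. Under the second rule in (3), it moves by exactly $\theta-\theta_0$. If the initial proxy is calibrated and the target differs from the source only in its labels, the large model's target loss falls by at least as much as the proxy's.*

Gaussian feature differences satisfy the source assumptions of both Informal Theorems 3.1 and 3.3. In that setting, the choice of step size separates arbitrary transfer from guaranteed transfer.

**Scope.** We do not bound the length of the steering runs. They rule out guarantees based on the final proxy, but they do not show that typical runs transfer badly. The experiments of [DFA+26] train overparameterized networks for one epoch and use AdamW or SignSGD on the weights, which is outside our setting.

## 4 Related work

Closest to this paper is the work of Vicol et al. [VLP+22], who ask which outer solution a bilevel method selects when many are optimal.

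**Implicit bias in bilevel optimization.** For quadratic inner and outer objectives, [VLP+22] show that cold-start hypergradient descent finds minimum-norm outer parameters. Ivanova and Ablin [IA23] show that warm-starting makes dataweights sparse. We treat exact metagradients for nonquadratic problems and find the whole reachable set. In the setting of Theorem A.4(b), the possible limits are dense among the optimal weightings of the same norm. Hence no continuous regularizer that is independent of the target objective describes a choice among them.

**Conservation laws and ordering effects.** Lie brackets have been used to relate reparametrized gradient flows to mirror flows [LWL+22], to count conservation laws [MGP23, NM26], and to measure the effect of training order [Swe26]. Those works concern model parameters. Here the parametrization $w\mapsto\theta(w)$ is defined implicitly by training, and we determine its orbits for all $n$ and $d$. Data-ordering attacks [SSK+21] and metagradient-designed data [WSL+26] steer a model using its gradients or those of a surrogate. The updates in Theorem A.4 use only the $d$ proxy features, although designing the run requires knowing the desired weights.

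**Transfer across scales.** Empirical studies find that data preferences often agree across scales, with exceptions [KEM25, Zho26]. Wang et al. [W+25] prove that dataset rankings are preserved in sufficiently wide random-feature models. Theorem A.7 does not require the proxy to approximate the large model. Its first claim is the logit-offset identity of case-control sampling [FH14], and the resulting model is the one obtained by logit arithmetic in [MRS+24, LHW+24]. We add its derivation from path independence and the comparison of gains.

**Geometry and control.** It is standard in multiobjective optimization that weights are normal to the surface of objective values [Hil01]. Minimum-norm control of redundant robot arms is path dependent for a similar reason [SY88]. The structure theory of normal holonomy is due to Olmos [Olm90]. Transitivity for surfaces, which is the geometric part of our case $d=2$, is known [BCO03], and we include a direct proof. Our argument for $d\ge3$ uses a computation familiar from the theory of commuting Codazzi tensors [DT03].

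## References

- [BCO03] J. Berndt, S. Console, C. Olmos. *Submanifolds and Holonomy.* Chapman & Hall/CRC, 2003.
- [Cho39] W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.* 117, 1939.
- [DFA+26] H. Driss, E. Frick, A. N. Angelopoulos, C.-J. Hsieh, Y. Huh, T. Zrnic, A. Ilyas. High-value training data from noisy, diverse sources. arXiv:2610.30421.
- [DT03] M. Dajczer, R. Tojeiro. Commuting Codazzi tensors and the Ribaucour transformation for submanifolds. *Results Math.* 44, 2003.
- [EIC+25] L. Engstrom et al. Optimizing ML training with metagradient descent. 2025.
- [FH14] W. Fithian, T. Hastie. Local case-control sampling. *Ann. Statist.* 42, 2014.
- [Hil01] C. Hillermeier. *Nonlinear Multiobjective Optimization.* Birkhäuser, 2001.
- [IA23] A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386.
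- [KEM25] A. Khaddaj, L. Engstrom, A. Madry. Small-to-large generalization. ICLR, 2025.
- [KL17] P. W. Koh, P. Liang. Understanding black-box predictions via influence functions. ICML, 2017.
- [LHW+24] A. Liu et al. Tuning language models by proxy. COLM, 2024.
- [LWL+22] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models. arXiv:2207.04036.
- [MGP23] S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow. arXiv:2307.00144.
- [MRS+24] E. Mitchell et al. An emulator for fine-tuning large language models using small language models. ICLR, 2024.
- [Nag66] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.
- [NM26] K. Nguyen, G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549.
- [Olm90] C. Olmos. The normal holonomy group. *Proc. Amer. Math. Soc.* 110, 1990.
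- [SSK+21] I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.
- [Sus73] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180, 1973.
- [Swe26] J. Sweeney. Commutator memory. arXiv:2609.34348.
- [SY88] T. Shamir, Y. Yomdin. Repeatability of redundant manipulators. *IEEE Trans. Automat. Control* 33, 1988.
- [VLP+22] P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud, R. Grosse. On implicit bias in overparameterized bilevel optimization. arXiv:2212.14032.
- [W+25] Wang et al. Can small training runs reliably guide data curation? arXiv:2512.24503.
- [WSL+26] J. Wu et al. Programming model behavior with metagradient-optimized data. arXiv:2612.11947.
- [Zho26] F. Zhou. Do wide neural networks prefer the same training data? arXiv:2612.28017.

## Appendix A: Formal results and proofs

### A.1 Shared model and tools

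Let $\Theta\subseteq\mathbb R^d$ be open and convex, with $2\le d\le n-2$. Let $\boldsymbol\ell:\Theta\to\mathbb R^n$ be real analytic, with Jacobian $B$ of rank $d$ everywhere. Define

$$E_\theta=\ker B(\theta)^\top,\qquad \mathcal E=\{(\theta,w):w\in E_\theta\},\qquad A_\xi=J^{-1}H_\xi .$$

Each $A_\xi$ is self-adjoint for the inner product $J$. We also use the symmetric trilinear form

$$C_\xi(a,b,c)=\langle\xi,D^3\boldsymbol\ell(a,b,c)\rangle-\sum_{\rm cyc}\langle BA_\xi a,\,D^2\boldsymbol\ell(b,c)\rangle ,$$

where the sum is over the three cyclic permutations of $(a,b,c)$.

A state $(\theta,w)\in\mathcal E$ is *admissible* if $w>0$ and $H_w\succ0$. A *run* is a piecewise smooth curve of admissible states that satisfies (1) for some piecewise continuous $g(t)$.

**Lemma A.1 (Transport).** *A piecewise smooth curve of admissible states is a run if and only if $\dot w=-BA_w\dot\theta$. Along any piecewise smooth path in $\Theta$, this equation defines a linear isometry between the spaces $E_\theta$ at its endpoints.*

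*Proof.* The second equation in (1) is equivalent to $g=-H_wJ^{-1}H_w\dot\theta$, and substituting this in the first gives (2). Equation (2) is linear in $w$, and

$$\tfrac{d}{dt}(B^\top w)=H_w\dot\theta-JA_w\dot\theta=0 .$$

So $w$ stays in $E_\theta$. Its norm is constant because $\dot w\in\operatorname{range}B=E_\theta^\perp$. ∎

Transport along straight segments is the flow of the analytic vector fields $Y_u(\theta,w)=(u,-BA_wu)$ on $\mathcal E$, for $u\in\mathbb R^d$. The *orbit* of a point is the set reached from it by concatenating such flows. We use two classical results.

- **Orbit theorem** [Nag66, Sus73]. Each orbit of a family of analytic vector fields is an immersed submanifold. Its tangent space at each point is spanned by the fields and their iterated brackets, and the flows map these tangent spaces to one another.
- **Chow–Rashevskii theorem** [Cho39]. If the fields and their iterated brackets span the tangent space at every point of a connected manifold, that manifold is a single orbit.

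### A.2 The norm is the only invariant

Our two conditions are as follows.

**(N1)** The set $\boldsymbol\ell(\Theta)$ lies in no affine hyperplane and no sphere.

**(N2)** There is a state $(\theta,w)\in\mathcal E$, not necessarily admissible, with the following property. If $d=2$, then $A_w$ fails to commute with $A_\xi$ for some $\xi\in E_\theta$. If $d\ge3$, then $A_w$ has distinct eigenvalues, and its eigenvectors satisfy $C_w(v_a,v_b,v_c)\ne0$ for all distinct $a,b,c$.

**Theorem A.2 (Reachability).** *Assume (N2). Let $U\subseteq\Theta$ be nonempty, open and connected, and suppose every $\theta\in U$ belongs to an admissible state. If (N1) holds, any two admissible states over $U$ with the same $\|w\|$ are joined by a run whose proxy path is a polygon in $U$. If (N1) fails, some two such states are joined by no run.*

*Proof.* Condition (N1) fails exactly when $\langle p,\boldsymbol\ell\rangle-\frac\kappa2\|\boldsymbol\ell\|^2$ is constant for some $(p,\kappa)\ne0$, that is, when

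$$B^\top(p-\kappa\boldsymbol\ell)=0\quad\text{on }\Theta. \tag{4}$$

In that case $\zeta=p-\kappa\boldsymbol\ell$ lies in $E_\theta$ and its derivatives lie in $E_\theta^\perp$. So $\|\zeta\|$ is a constant, which is nonzero because $B\neq0$ and $(p,\kappa)\ne0$. Every run also conserves $\langle w,\zeta\rangle$. Since $\dim E_\theta\ge2$, this function is nonconstant on each open subset of a sphere centered at $0$ in $E_\theta$. This proves the last claim. From now on assume (N1).

*Step 1: two identities.* The bracket $[Y_u,Y_v]$ at $(\theta,\xi)$ has the form $(0,R_{uv}\xi)$ with $R_{uv}\xi\in E_\theta$. Pair the derivative of $-BA_\xi v$ along $Y_u$ with a vector $\nu\in E_\theta$. Since $\nu^\top B=0$, only the derivative of $B$ contributes, giving $-u^\top H_\nu J^{-1}H_\xi v$. Hence

$$\langle\nu,R_{uv}\xi\rangle=u^\top J\,[A_\xi,A_\nu]\,v . \tag{5}$$

In particular, $R_{uv}$ is a skew linear map of $E_\theta$.

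Next, move along $\theta+tu$ and transport $\xi$. Let $a\in\mathbb R^d$ evolve by $\dot a=-J^{-1}B^\top D^2\boldsymbol\ell(u,a)$, and let $b$ evolve likewise. The product rule gives

$$\tfrac{d}{dt}\,a^\top Jb=0,\qquad \tfrac{d}{dt}\,a^\top H_\xi b=C_\xi(u,a,b). \tag{6}$$

Let $N(\theta,w)$ be the set of $\nu\in E_\theta$ orthogonal to every $\xi$ for which $(0,\xi)$ is tangent to the orbit at $(\theta,w)$. The flows preserve orbit tangent spaces and act on fibers by linear isometries. So transport along a segment carries $N$ to $N$. By (5), $A_\nu$ commutes with $A_w$ for every $\nu\in N(\theta,w)$.

Let $(\theta_0,w_0)$ be the state in (N2), and let $\mathcal W$ be an open neighborhood in which its property persists. We will show that $N(\theta_0,w_0)=\mathbb Rw_0$. When $d=2$, note that on $\mathcal W$ the operator $A_w$ is nonscalar, so its eigenvalues are distinct, and that $R_{e_1e_2}w\ne0$ by (5).

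*Step 2: $A_\nu$ is an affine function of $A_w$.* Fix a state in $\mathcal W$ and $\nu\in N(\theta,w)$. Take a $J$-orthonormal common eigenbasis $(v_a)$, with eigenvalues $\alpha_a$ for $A_w$ and $\alpha'_a$ for $A_\nu$. Move in direction $v_c$, transporting $w$ and $\nu$ and carrying the basis as in (6). The matrices of $A_w$ and $A_\nu$ continue to commute. Differentiating the $(a,b)$ entry of their commutator gives

$$(\alpha'_a-\alpha'_b)\,C_w(v_a,v_b,v_c)=(\alpha_a-\alpha_b)\,C_\nu(v_a,v_b,v_c).$$

If $d\ge3$, the symmetry of both forms shows that any three of the points $(\alpha_a,\alpha'_a)$ are collinear. If $d=2$, there are only two points. In both cases there are unique scalars $\mu,\kappa$ with

$$A_\nu=\mu A_w+\kappa I . \tag{7}$$

*Step 3: $\mu$ and $\kappa$ are constant under transport within $\mathcal W$.* They vary smoothly along segments because $A_w$ and $I$ are linearly independent. Write $\mu_u,\kappa_u$ for their derivatives in direction $u$. By (6) and (7), the symmetric form $S=C_\nu-\mu C_w$ satisfies

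$$S(u,a,b)=\mu_u\,a^\top H_wb+\kappa_u\,a^\top Jb .$$

So $\mu_u$ and $\kappa_u$ are linear in $u$. For $a\ne b$,

$$\mu_{v_a}\alpha_b+\kappa_{v_a}=S(v_a,v_b,v_b)=S(v_b,v_a,v_b)=0. \tag{8}$$

If $d\ge3$, two choices of $b$ give $\mu_{v_a}=\kappa_{v_a}=0$.

If $d=2$, it suffices by (8) to show that $\mu$ is constant. Let $\tau$ be transport along a short segment from $\theta$ to $\theta'$, and let $\mu_0,\mu_1$ be the values of $\mu$ at its ends. Set

$$R_0=R_{e_1e_2}(\theta),\qquad R_1=\tau^{-1}R_{e_1e_2}(\theta')\,\tau .$$

These are the restrictions to $E_\theta$ of $[Y_{e_1},Y_{e_2}]$ and of its pullback under the flow. Both fields are tangent to the fibers and to every orbit, so their bracket is too. By (5) and (7), $R_k\nu=\mu_kR_kw$. Skewness now gives

$$0=\langle\nu,[R_0,R_1]w\rangle=(\mu_1-\mu_0)\,\langle R_0w,R_1w\rangle .$$

The last inner product is positive for short segments, because $R_0w\ne0$. Hence $\mu_1=\mu_0$.

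*Step 4: one orbit is open.* Take $\nu\in N(\theta_0,w_0)$ and transport $\zeta=\nu-\mu w_0$ along short rays from $\theta_0$. By Step 3, $A_\zeta=\kappa I$ along every ray, so $\dot\zeta=-\kappa B\dot\theta$. Thus $\zeta+\kappa\boldsymbol\ell$ is a constant vector $p$. Since $B^\top\zeta=0$, equation (4) holds near $\theta_0$, and hence on $\Theta$ by analyticity. Condition (N1) forces $p=0$ and $\kappa=0$, so $\nu=\mu w_0$.

The orbit of $(\theta_0,w_0)$ therefore has dimension $d+(n-d-1)$. It is an open subset of $\mathcal E_r=\{(\theta,w)\in\mathcal E:\|w\|=r\}$, where $r=\|w_0\|$.

*Step 5: conclusion.* Let $G$ be the group of transports around closed polygons based at $\theta_0$. By Step 4, $Gw_0$ contains a spherical cap around $w_0$. Since $G$ acts by isometries, $Gw_0$ contains a cap of the same radius around each of its points. It is thus open and closed in the sphere of radius $r$ in $E_{\theta_0}$, which is connected. Hence $\mathcal E_r$ is a single orbit, and by linearity this holds for every $r>0$. By the orbit theorem, the $Y_u$ and their brackets span the tangent space everywhere on $\mathcal E_r$.

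The admissible states of norm $r$ over $U$ form an open subset of $\mathcal E_r$. Its projection to $U$ is open and onto. Each fiber is connected, being the intersection of a sphere with a convex cone that omits the origin. So the subset is connected, and the Chow–Rashevskii theorem applied to it gives the run. ∎

### A.3 Verifying the conditions for reward models

From now on, $\Theta=\mathbb R^d$ and $\ell_i(\theta)=\ell(\theta^\top x_i)$ with $\ell(t)=\log(1+e^{-t})$. Let $X$ have rows $x_i^\top$. Write $\sigma$ for the logistic function and $s(t)=-\ell'(t)=1/(1+e^t)$. Then $\ell''(t)=e^ts(t)^2$, and $B$ has rank $d$ whenever $X$ does.

**Proposition A.3 (Almost every dataset).** *For $2\le d\le n-2$, Lebesgue-almost every $X\in\mathbb R^{n\times d}$ satisfies (N1) and (N2).*

*Proof.* *Condition (N1).* For almost every $X$ there is a $u$ such that the $a_i=u^\top x_i$ have distinct nonzero absolute values and some $a_i$ is negative. Suppose $\langle p,\boldsymbol\ell(tu)\rangle-\frac\kappa2\|\boldsymbol\ell(tu)\|^2$ is constant in $t$. As $t\to\infty$, the squared norm grows quadratically and the first term at most linearly, so $\kappa=0$. Differentiating twice gives $\sum_ip_ia_i^2\ell''(ta_i)=0$. Since $\ell''(ta_i)\sim e^{-t|a_i|}$ and these rates are distinct, $p=0$.

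*Reducing (N2) to one example.* Suppose (N2) holds for one matrix $X_*$ of rank $d$. For other matrices of rank $d$, keep the same $\theta$ and project the witnessing vectors orthogonally onto $E_\theta$. All resulting quantities are analytic in $X$. The matrices of rank $d$ form a connected open set, on which a nonzero analytic function vanishes only on a null set. It therefore suffices to find an analytic function that is nonzero at $X_*$ and whose nonvanishing implies (N2).

For $d=2$, use an entry of the commutator. For $d\ge3$, let a polynomial $P(y_1,y_2,y_3)$ act on $C_w$ by letting $y_k$ apply $A_w$ to the $k$th argument. In an eigenbasis, the result has entries $P(\alpha_a,\alpha_b,\alpha_c)\,C_w(v_a,v_b,v_c)$. Take

$$P=(y_1-y_2)(y_1-y_3)(y_2-y_3)\,y_1^iy_2^jy_3^k,\qquad 0\le i,j,k<d .$$

If $w$ witnesses (N2), these forms span a space of dimension $d(d-1)(d-2)$, by interpolation. Otherwise they are supported on fewer entries, and the dimension is smaller. A suitable minor of their coordinates in the standard basis is the required function.

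Appending examples with $x_i=0$ and weight zero changes neither $A_w$ nor $C_w$. So we need only one example with at most $d+2$ rows.

*An example for $d=2$.* Take the rows $(1,0),(0,1),(1,1),(-1,0)$, with $\theta=0$, $w=(1,0,0,1)$ and $\xi=(1,1,-1,0)$. Up to nonzero factors,

$$H_wJ^{-1}H_\xi\propto\begin{pmatrix}1&0\\0&0\end{pmatrix}\begin{pmatrix}2&-1\\-1&3\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}=\begin{pmatrix}-1&2\\0&0\end{pmatrix}.$$

This matrix is not symmetric, so $A_w$ and $A_\xi$ do not commute.

*An example for $d\ge3$.* Take $x_i=e_i$ and $c_i=i$ for $i\le d$. Add $x_{d+1}=-\sum_{i\le d}ie_i$ with $c_{d+1}=1$. Since $\sum_ic_ix_i=0$ and $\log(e^{\ell(t)}-1)=-t$, the function

$$F(y)=\sum_ic_i\log(e^{y_i}-1)$$

satisfies $F\circ\boldsymbol\ell\equiv0$. At $\theta=\mathbf 1$, put

$$t_i=\theta^\top x_i,\qquad w_i=c_i(1+e^{t_i}),\qquad \delta_i=w_ie^{t_i},\qquad\rho_i=2+e^{-t_i}.$$

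At $y=\boldsymbol\ell(\theta)$ we have $\partial_iF=w_i$, $\partial_i^2F=-\delta_i$ and $\partial_i^3F=\rho_i\delta_i^2/w_i$. The $\delta_i$ are distinct, because $\delta_i=ie(1+e)$ for $i\le d$ and $\delta_{d+1}<2$.

Let $\Delta=\operatorname{diag}(\delta_i)$. Differentiating $F\circ\boldsymbol\ell$ once and twice gives $\operatorname{range}B=w^\perp$ and $H_w=B^\top\Delta B$. The function $f(\alpha)=\sum_iw_i^2/(\delta_i-\alpha)$ has a root $\alpha_a$ in each of the $d$ gaps between the $\delta_i$. The vector $(\Delta-\alpha_aI)^{-1}w$ is orthogonal to $w$, so it equals $Bv_a$ for some $v_a\ne0$. Then

$$\Delta Bv_a=\alpha_aBv_a+w,\qquad\text{and hence}\qquad A_wv_a=\alpha_av_a .$$

Now differentiate $F\circ\boldsymbol\ell$ in three distinct directions $v_a,v_b,v_c$. Using the last display and $\langle w,D^2\boldsymbol\ell(v_b,v_c)\rangle=v_b^\top H_wv_c=0$, we obtain

$$C_w(v_a,v_b,v_c)=-D^3F(Bv_a,Bv_b,Bv_c)=-\sum_i\rho_i\,\frac{w_i^2\delta_i^2}{(\delta_i-\alpha_a)(\delta_i-\alpha_b)(\delta_i-\alpha_c)} .$$

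Without the factors $\rho_i$, partial fractions express this sum as a combination of $f(\alpha_a),f(\alpha_b),f(\alpha_c)$, which is zero. We may therefore replace $\rho_i$ by $\rho_i-\rho_1$. Since $\rho_1=\dots=\rho_d\ne\rho_{d+1}$, exactly one nonzero term remains. ∎

### A.4 Steering the large model

Call a finite family of vectors *nonseparable* if every $u\ne0$ has a negative inner product with some member. Equivalently, the family spans the space and satisfies a linear relation with strictly positive coefficients.

If the $x_i$ are nonseparable, the weighted loss is coercive and has positive definite Hessian for each $w>0$. Thus $\theta(w)$ is unique and smooth. Moreover, every $\theta$ belongs to an admissible state: from a positive relation $\sum_ic_ix_i=0$, take $w_i=c_i/s(\theta^\top x_i)$.

**Theorem A.4 (Steering).** *Let the $x_i$ be nonseparable and satisfy (N1) and (N2). Let the target examples $x'_1,\dots,x'_{n'}\in\mathbb R^d$ be nonseparable, with average loss $L'$. Fix $\varepsilon>0$ and $w^\dagger>0$ with $\|w^\dagger\|=\sqrt n$, and write $\theta^\dagger=\theta(w^\dagger)$.*

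*(a) Let $U$ be an open connected set containing $\theta(\mathbf 1)$ and $\theta^\dagger$. For every sufficiently small $\eta$, there is a finite sequence $j_0,j_1,\dots$ such that the iterates*

$$w^0=\mathbf 1,\qquad w^{k+1}=w^k-\eta\,\nabla_w\,\ell\big(\theta(w^k)^\top x'_{j_k}\big)$$

*stay positive, keep the proxy in $U$, and end within $\varepsilon$ of $w^\dagger$.*

*(b) Suppose $d\ge3$ and $\theta(\mathbf 1)\ne\theta^\dagger$. There is a smooth objective $\widetilde L$ with unique global minimizer $\theta^\dagger$ whose flow from $\mathbf 1$ stays positive and converges. Its limit $w^\infty$ satisfies $\theta(w^\infty)=\theta^\dagger$ and $\|w^\infty-w^\dagger\|<\varepsilon$.*

*(c) In (b), suppose also that $\theta^\dagger$ minimizes $L'$, and that the flow of $L'$ from $\mathbf 1$ stays positive with its proxy converging to $\theta^\dagger$. Then we can take $|\widetilde L-L'|+\|\nabla\widetilde L-\nabla L'\|<\varepsilon$ everywhere.*

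*Proof.* (a) Theorem A.2 gives a run $w(t)$ from $\mathbf 1$ to $w^\dagger$ over $U$, driven by some bounded, piecewise continuous $g(t)$. Expand $-g(t)$ linearly in the $x'_j$, and add a large multiple of their positive relation so that every coefficient is at least one. The gradient of the $j$th target loss is $-s(\theta^\top x'_j)x'_j$. So (1) becomes

$$\dot w=\sum_j\lambda_j(t)F_j(w),\qquad F_j(w)=-\nabla_w\,\ell\big(\theta(w)^\top x'_j\big),$$

with $\lambda_j$ piecewise continuous and bounded away from zero and infinity. Rescale time so that $\sum_j\lambda_j=1$ on an interval $[0,T]$.

Draw the $j_k$ independently with laws $\lambda(k\eta)$, for $k<\lfloor T/\eta\rfloor$. The $F_j$ are bounded and $\Lambda$-Lipschitz on a compact neighborhood of the run inside $\{w>0:\theta(w)\in U\}$. Until the iterates leave this neighborhood, the error $z_k=w^k-w(k\eta)$ satisfies

$$\|z_k\|\le\eta\Lambda\sum_{l<k}\|z_l\|+\Big\|\eta\sum_{l<k}\big[F_{j_l}(w(l\eta))-\dot w(l\eta)\big]\Big\|+o(1).$$

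The last term is the Riemann-sum error for $\dot w$, which is uniform in $k$ as $\eta\to0$. The middle sum has independent, bounded, centered terms. By Kolmogorov's inequality, the maximum of the middle term over $k$ is $O(\sqrt\eta)$ in probability. Gronwall's inequality gives $\max_k\|z_k\|\to0$ in probability, so a suitable sequence exists.

(b) Take a run from $\mathbf 1$ to $w^\dagger$. Smooth its polygonal proxy path and perturb it into general position, keeping the endpoints fixed. Since $d\ge3$ and the endpoints differ, this gives a smoothly embedded arc $\gamma:[0,1]\to\mathbb R^d$ arbitrarily close to the polygon in $W^{1,1}$. By Gronwall's inequality for (2), the transport $w(r)$ of $\mathbf 1$ along $\gamma$ stays positive and ends within $\varepsilon$ of $w^\dagger$.

Set $g(r)=-H_wJ^{-1}H_w\gamma'(r)$, so that $\langle g,\gamma'\rangle<0$. Extend $\gamma$ and $g$ smoothly a little past both ends. Use tubular coordinates $\theta=\gamma(r)+Q(r)y$, where $Q$ is an orthonormal normal frame, and define

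$$\Phi=\int_1^r(1-q)\langle g(q),\gamma'(q)\rangle\,dq+(1-r)\langle g(r),Q(r)y\rangle+M\|y\|^2 .$$

Then $\nabla\Phi(\gamma(r))=(1-r)g(r)$. The first term is at least $c(1-r)^2$ for some $c>0$. So for large $M$, the function $\Phi$ is positive except at $\theta^\dagger$, where it vanishes. Extend $\Phi$ to $\mathbb R^d$ by interpolating to the constant $1$, using a compactly supported cutoff equal to one near the arc. The curve $t\mapsto w(1-e^{-t})$ solves the flow for $\widetilde L=\Phi$ and converges to $w(1)$.

(c) Subtract a constant so that $\min L'=0$, and fix $\delta>0$. Follow the flow of $L'$ until its proxy lies in the convex open set $U=\{L'<\delta\}$. The proxy traces an embedded arc that omits $\theta^\dagger$, since equilibria are not reached in finite time and $L'$ strictly decreases. Continue to $w^\dagger$ by a run over $U$, using Theorem A.2. Smooth and perturb as in (b), changing only a final portion of the path and keeping that portion in $U$. Build $\Phi$ for the resulting arc.

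Let $\chi$ be smooth, with $0\le\chi'\le1$, constant on $[0,\delta]$, and equal to the identity on $[2\delta,\infty)$. For $\varepsilon'>0$, set

$$\widetilde L=\chi\circ L'+\varepsilon'\Phi .$$

Its unique global minimizer is $\theta^\dagger$. On the unchanged portion of the arc, $\nabla L'$ is a positive multiple of $g$. On the rest, $\chi\circ L'$ is locally constant. Hence $\nabla\widetilde L(\gamma(r))=b(r)g(r)$, where $b$ is smooth, positive for $r<1$, and zero at $r=1$. The flow is $w(r(t))$ with $\dot r=b(r)$, and it converges to $w(1)$.

Finally, $|\chi\circ L'-L'|\le2\delta$. The gradients of these two functions differ by at most $\sup_{L'\le2\delta}\|\nabla L'\|$, which tends to zero with $\delta$. Choose $\delta$ small and then $\varepsilon'$ small. ∎

It remains to show that one weighting can prescribe both models. Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$.

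**Lemma A.5 (Prescribing both models).** *Let the $\bar x_i$ be independent draws from an everywhere positive density on $\mathbb R^D$. Fix $\theta^\dagger\in\mathbb R^d$ and $\beta^\dagger\in\mathbb R^D\setminus\mathbb R^d$. There are $C,c>0$, independent of $n$, such that the following holds with probability at least $1-Ce^{-cn}$. Both $(x_i)$ and $(\bar x_i)$ are nonseparable, and some $w^\dagger>0$ of norm $\sqrt n$ satisfies $\theta(w^\dagger)=\theta^\dagger$ and $\beta(w^\dagger)=\beta^\dagger$.*

*Proof.* Define

$$\psi(\bar x)=\big(s(\theta^{\dagger\top}x)\,x,\ \ s(\beta^{\dagger\top}\bar x)\,\bar x\big)\in\mathbb R^{d+D}.$$

Suppose $(u,v)\ne0$ satisfies $\langle(u,v),\psi(\bar x)\rangle\ge0$ for all $\bar x$. This function vanishes at the origin, so its linear term $\frac12(u+v)^\top\bar x$ vanishes too. Thus $v=-u\ne0$, and

$$\big[s(\theta^{\dagger\top}\bar x)-s(\beta^{\dagger\top}\bar x)\big]\,u^\top\bar x\ge0\qquad\text{for all }\bar x .$$

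The vectors $u\in\mathbb R^d$ and $\beta^\dagger-\theta^\dagger\notin\mathbb R^d$ are linearly independent. So some $\bar x$ has $u^\top\bar x>0>(\beta^\dagger-\theta^\dagger)^\top\bar x$. This contradicts the display, because $s$ is strictly decreasing.

Each unit vector therefore has a negative inner product with $\psi(\bar x)$ for some $\bar x$. By continuity and compactness, there are finitely many open balls such that each unit vector has a negative inner product with $\psi$ throughout one of them. The sample meets every ball with probability at least $1-Ce^{-cn}$. On this event the $\psi(\bar x_i)$ are nonseparable, and so are both feature families. A positive relation $\sum_iw_i^\dagger\psi(\bar x_i)=0$, rescaled to norm $\sqrt n$, gives the first-order conditions of both models. ∎

### A.5 Classifying path-independent step sizes

For a smooth function $m:(0,\infty)\times\mathbb R\to(0,\infty)$, multiply the $i$th component of $\dot w$ in (1) by $m(w_i,t_i)$, where $t_i=\theta^\top x_i$. Write $k(w,t)=m(w,t)s(t)$ and $v=-H_w^{-1}g$. Differentiating the first-order condition $\sum_iw_is(t_i)x_i=0$, the dynamics become

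$$\dot w_i=k(w_i,t_i)\,x_i^\top v,\qquad \dot\theta=Mv,\qquad M=H_w^{-1}\sum_im(w_i,t_i)\,s(t_i)^2x_ix_i^\top . \tag{9}$$

Call $m$ *path independent* if, on every nonseparable dataset in $\mathbb R^d$ and along every positive solution of (9) with piecewise continuous $v$, the weights return to their initial value whenever the proxy does.

**Theorem A.6 (Path independence).** *For $d\ge2$, the function $m$ is path independent if and only if (i) $k$ does not depend on $t$, or (ii) $m=c\,we^t$ for a constant $c>0$. From $w=\mathbf 1$, the weights are then given by the respective formulas in (3), where $h'=k(h)$ and $h(0)=1$.*

*Proof.* *Sufficiency.* In case (i), the increasing function $\int_1^{w_i}dy/k(y)$ of $w_i$ changes by $a^\top x_i$, where $a=\int v\,dt$. This gives the first formula in (3). If the proxy returns, subtracting the two first-order conditions and pairing with $a$ gives

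$$\sum_i\big(w_i^{\rm end}-w_i^{\rm start}\big)\,s(t_i)\,a^\top x_i=0 .$$

Every term is nonnegative, and it is positive unless $w_i$ is unchanged. So the weights return.

In case (ii), $ms^2=c\,w\,\ell''$, so $M=cI$. Then $\dot w_i=w_i\sigma(t_i)\dot t_i$, and $w_i/(1+e^{t_i})$ is constant. This gives the second formula and path independence.

*Necessity.* Let $Z_v$ be the vector field on weights defined by (9). The derivative of $\theta(w)$ maps the span of the $Z_v$ isomorphically onto $\mathbb R^d$. Path independence on small rectangles says that the lifts of the coordinate fields commute. Hence every bracket $[Z_u,Z_v]$ lies pointwise in that span. A direct computation, in which the terms involving $\partial_wk$ cancel, gives

$$[Z_u,Z_v]_i=\partial_tk(w_i,t_i)\,\big[(x_i^\top Mu)(x_i^\top v)-(x_i^\top Mv)(x_i^\top u)\big]. \tag{10}$$

Suppose (i) and (ii) both fail. Choose $(w_1,t_1)$ with $t_1\,\partial_tk(w_1,t_1)\ne0$. Choose $(w_2,t_2)$ at which $m/(we^t)$ differs from its value at $(w_1,t_1)$, and let $(w_3,t_3)=(1,0)$.

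Form a dataset from the six points $t_le_1\pm y_le_2$ with weights $w_l$, where $y_l>0$ and $l=1,2,3$. Add the points $\pm e_a$ for all $a\ne2$. Give the added points positive weights, independent of the $y_l$, so that $\theta=e_1$ satisfies the first-order condition. This dataset is nonseparable, and $M$ is diagonal.

The entry $M_{11}$ does not depend on the $y_l$. The entry $M_{22}$ averages the three values of $m/(we^t)$ with coefficients proportional to $w_l\ell''(t_l)y_l^2$, so it is nonconstant in the $y_l$. Choose them so that $M_{11}\ne M_{22}$.

At these weights, $[Z_{e_1},Z_{e_2}]=Z_v$ for some $v$. Subtracting the coordinates of the two points in the $l$th pair and using (10) gives

$$(M_{11}-M_{22})\,t_l\,\partial_tk(w_l,t_l)=k(w_l,t_l)\,v_2 .$$

The case $l=3$ forces $v_2=0$, and the case $l=1$ is then a contradiction. ∎

Rule (ii) also converges without clipping. From $w=\mathbf 1$ it gives

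$$\dot\theta=-cH_w^{-1}\nabla L',\qquad H_w=\sum_is(\theta_0^\top x_i)\,\sigma(t_i)\,x_ix_i^\top\preceq X^\top X .$$

Hence $\frac{d}{dt}L'\le-c\|\nabla L'\|^2/\|X\|_{\rm op}^2$. For a nonseparable target set, $L'$ is strictly convex and coercive, so the proxy converges to its minimizer.

### A.6 Guaranteeing transfer

Let $\phi\in\mathbb R^D$ be the feature difference of an unlabeled pair, let $y\in\{\pm1\}$ be its label, and set $\bar x=y\phi$.

In the source, $\phi\sim\pi$ and $\mathbb P(y\mid\phi)=\sigma(y\beta_0^\top\phi)$. We assume that $\pi$ has all exponential moments and that its support spans $\mathbb R^D$. In the target, $\phi\sim\pi'$ has finite mean and the label distribution is arbitrary. Write $\mathbb E$ and $\mathbb E'$ for the source and target expectations, and let $\mathcal R(\beta)=\mathbb E'\ell(\beta^\top\bar x)$.

**Theorem A.7 (Transfer).** *For any proxies $\theta_0,\theta_1\in\mathbb R^d$, let $w(\bar x)=(1+e^{\theta_1^\top x})/(1+e^{\theta_0^\top x})$. The unique minimizer of $\mathbb E[w(\bar x)\ell(\beta^\top\bar x)]$ is $\beta_1=\beta_0+\theta_1-\theta_0$, and*

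$$\mathcal R(\beta_0)-\mathcal R(\beta_1)\ \ge\ \mathcal R(\theta_0)-\mathcal R(\theta_1)-\log\mathbb E\,\frac{\sigma(\theta_1^\top x)}{\sigma(\theta_0^\top x)}-\mathrm{KL}(\pi'\,\|\,\pi).$$

*The logarithmic term involves only the two proxies and source data. It vanishes if $\theta_0$ is calibrated, meaning that $\mathbb P(y\mid\phi_1,\dots,\phi_d)=\sigma(y\theta_0^\top\phi)$ in the source.*

*Proof.* Since $(1+e^t)/(1+e^{-t})=e^t$, we have $w(\phi)/w(-\phi)=e^{(\theta_1-\theta_0)^\top\phi}$. The weighted log-odds of the label given $\phi$ are therefore $\beta_1^\top\phi$. So $\beta_1$ minimizes the conditional weighted loss for every $\phi$. It is the unique minimizer because the support of $\pi$ spans $\mathbb R^D$.

Put $\rho=\sigma(\theta_1^\top x)/\sigma(\theta_0^\top x)$ and $Z(\phi)=\mathbb E[\rho\mid\phi]$. Given $\phi$, the label distribution $\sigma(y\beta_0^\top\phi)\,\rho/Z$ has log-odds $\beta_1^\top\phi$, so it equals $\sigma(y\beta_1^\top\phi)$. Taking logarithms and target expectations gives

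$$\mathcal R(\beta_0)-\mathcal R(\beta_1)=\mathcal R(\theta_0)-\mathcal R(\theta_1)-\mathbb E'\log Z .$$

If the divergence is infinite, there is nothing to prove. Otherwise Jensen's inequality gives the Donsker–Varadhan bound

$$\mathbb E'\log Z-\mathrm{KL}(\pi'\|\pi)=\mathbb E'\log\frac{Z}{d\pi'/d\pi}\le\log\mathbb EZ=\log\mathbb E\rho .$$

Under calibration, $\mathbb E[\rho\mid\phi_1,\dots,\phi_d]=\sum_y\sigma(y\theta_1^\top\phi)=1$. ∎

**Deriving the informal theorems.** Informal Theorems 2.1, 3.2 and 3.3 summarize Theorems A.2, A.6 and A.7, the last with $\pi'=\pi$.

For Informal Theorem 3.1, a target set has a unique optimal proxy exactly when it is nonseparable. Proposition A.3 gives (N1) and (N2) almost surely. Also $\theta(\mathbf 1)\ne\theta^\dagger$ almost surely, because $\sum_is(\theta^{\dagger\top}x_i)x_i$ is a nonzero analytic function of the data. Apply Theorem A.4 to the weights from Lemma A.5, and use the continuity of $\theta(w)$ and $\beta(w)$.

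Finally, let $\bar x\sim\mathcal N(b,\Sigma)$ with $\Sigma\succ0$, and let $y$ be an independent uniform sign. Bayes' rule gives $\mathbb P(y\mid\phi)=\sigma(2y\,b^\top\Sigma^{-1}\phi)$, and the same calculation applies to the first $d$ coordinates. For Gaussian feature differences, the large model is thus well specified and the population proxy is calibrated.
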